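\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,tcolorbox,xspace}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\renewcommand{\paragraph}[1]{\medskip\noindent{\it #1}}
\newcommand{\defn}[1]{\textbf{\emph{#1}}}
\newcommand{\Once}{\textsc{Look-Once Backoff}\xspace}
\newcommand{\Relay}{\textsc{Relay Backoff}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Backoff Without a Feedback Loop: Constant Listening\\ Yields Constant Throughput on an Unjammed Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In contention resolution, packets arrive over time at a slotted shared channel, and each needs a slot in which it is the only sender. A packet that listens to a slot learns whether the slot held silence, a success, or noise. Bender, Fineman, Gilbert, Kuszmaul, and Young asked how often packets must listen if throughput is to be constant under adversarial arrivals. They showed that with $N$ packets and no jamming, $O(\log^4 N)$ channel accesses per packet suffice.

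We show that on an unjammed channel a constant number of listens suffices. This holds against an adaptive adversary, with no global clock, no control messages, and no knowledge of $N$. In our first algorithm, a packet listens for $O(1)$ slots when it arrives and never listens again, although it sends often. Our second algorithm is also energy efficient. Each packet makes $O(1)$ listens and $O(\log^4 N)$ sends in expectation, and with high probability no packet accesses the channel more than $N^{o(1)}$ times. Both algorithms have constant throughput with high probability.

The restriction to unjammed channels is necessary. In any algorithm that keeps constant throughput against an adaptive jammer, a packet whose first $J$ slots are jammed listens $\Omega(\log J)$ times in expectation, however often it sends.
\end{abstract}

\section{Introduction}

Randomized backoff allows anonymous devices to share a channel that carries one message at a time. In the \defn{contention-resolution problem}, an adversary injects packets over time. A packet succeeds, and leaves, when it is the only one to send in a slot. The aim is constant \defn{throughput}: the time for which the system is occupied should be proportional to the number of packets.

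\paragraph{No feedback versus slow feedback.}
Packets that never listen cannot meet this aim. Without a global clock, an acknowledgment-based algorithm that delivers $N$ adversarially timed packets with high probability has latency $\Omega(N\log N/(\log\log N)^2)$~\cite{DS}. Even under Poisson arrivals, every classical backoff protocol is unstable at every positive rate. Aldous~\cite{Aldous} conjectured this, and Goldberg and Lapinskas~\cite{GL} recently proved it.

The known constant-throughput algorithms for adversarial arrivals therefore run a feedback loop: a waiting packet keeps sampling the channel and adjusting its behavior. Bender, Fineman, Gilbert, Kuszmaul, and Young~\cite{BFGKY} asked how slow this loop can be. Their \textsc{Low-Sensing Backoff} makes $O(\log^4(N+J))$ channel accesses per packet with high probability, where $J$ is the number of jammed slots. From the other side, Cai et al.~\cite[Question~1.1]{Cai} asked what is the least that must be added to an acknowledgment-based protocol to obtain linear latency or constant throughput.

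\paragraph{Listening versus sending.}
In~\cite{BFGKY} the question about feedback is studied through energy, which counts sends and listens together. But only listens carry usable information. A packet that is still present knows that all its sends have failed, so it could have planned for those failures in advance. The number of listens thus measures how much feedback an algorithm uses, and the question becomes whether this number must grow with $N$.

There is a natural reason to expect that it must. A packet does not know the backlog, so it has about $\log N$ time scales to choose from. Worse, whatever it learns can become obsolete, since the adversary may inject any number of packets just after it stops listening.

\paragraph{This paper.}
We show that, without jamming, no feedback loop is needed. It is enough for each packet to watch the channel for a constant number of slots when it arrives, and then to follow an oblivious schedule. Waiting packets never adapt. Instead, their schedules steer new arrivals out of their way.

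We then show that constant expected listening is compatible with polylogarithmic expected sending. Finally, we show that jamming forces listening to grow without bound.

\subsection{Model}

We use the ternary-feedback model of~\cite{BFGKY}. Time consists of synchronized slots. Packets are identical and have private coins and local memory. They have no global clock and no information about the number of arrivals.

In each slot a packet sleeps, \defn{listens}, or \defn{sends}; the last two actions are \defn{channel accesses}. An unjammed slot is \defn{empty}, \defn{successful}, or \defn{noisy} according to whether zero, one, or more packets send. A jammed slot is always noisy. A listener learns which of the three cases occurred, and nothing else. The sender in a successful slot departs at once.

The adversary is \defn{adaptive}. Before each slot it sees the whole history, including past coin tosses, and chooses finitely many packets to inject. Where jamming is allowed, it also decides whether to jam the slot. An \defn{$N$-adversary} never jams and injects at most $N$ packets in total, where $N\ge2$.

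\paragraph{Throughput.}
A slot is \defn{active} if some packet is present. As in~\cite{BKKP,BFGKY}, the \defn{implicit throughput} at the $t$-th active slot is the number of arrivals and jammed slots so far, divided by $t$. Let $\mathrm{Low}(t,K)$ be the event that there is a $t$-th active slot and the implicit throughput there is less than $1/K$. An algorithm has \defn{constant throughput} against a class of adversaries if, for some constant $K$,
\[
\Pr[\mathrm{Low}(t,K)]\le t^{-\omega(1)}
\]
uniformly over the class. This definition covers both finite and infinite streams. A bound holds \defn{with high probability} (w.h.p.) in $N$ if it fails with probability $O(N^{-c})$ for any fixed $c$, where hidden constants may depend on $c$.

\subsection{Main results}

\begin{theorem}[\bf Listening on arrival suffices]\label{thm:once}
On an unjammed channel, \Once has constant throughput against adaptive adversaries. In every execution, each packet listens only during its first $O(1)$ slots.
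\end{theorem}

\begin{corollary}[\bf Linear latency and stability]\label{cor:stable}
Run \Once on an unjammed channel. Against an $N$-adversary, w.h.p.\ in $N$, every packet departs within $O(N)$ slots of its arrival. Under Poisson arrivals of a sufficiently small constant rate, the return time to the empty system has finite moments of all orders.
\end{corollary}

Thus both impossibility results above disappear once a packet may look at the channel briefly on arrival. This gives one answer to the question of Cai et al. The cost is that a waiting packet sends in a constant fraction of the slots. Our second algorithm removes this cost.

\begin{theorem}[\bf Constant listening with energy efficiency]\label{thm:relay}
On an unjammed channel, \Relay has constant throughput against adaptive adversaries. Moreover:
\begin{enumerate}[label=(\alph*),noitemsep]
\item In any finite or infinite stream, any given packet listens $O(1)$ times in expectation.
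\item Against an $N$-adversary, any given packet sends $O(\log^4N)$ times in expectation.
\item Against an $N$-adversary, w.h.p.\ in $N$, every packet makes at most $\exp(O(\log^{2/3}N))$ channel accesses.
\end{enumerate}
\end{theorem}

To our knowledge, no earlier constant-throughput algorithm for adversarial arrivals has a listening bound independent of $N$, even with control messages. We do not subsume~\cite{BFGKY}, whose algorithm tolerates jamming and whose polylogarithmic bound holds with high probability. Our constants are also large, and those of \Relay are far too large for practice.

\subsection{Lower bounds}

The lower bounds need only a weak throughput guarantee. An algorithm has \defn{weak constant throughput} against a class of adversaries if there are integers $K\ge1$ and $t_0\ge2$ such that $\Pr[\mathrm{Low}(t,K)]\le1/10$ for every adversary in the class and every $t\ge t_0$. Hidden constants below depend on $K$ and $t_0$.

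\begin{theorem}[\bf Jamming forces listening]\label{thm:jam}
Suppose an algorithm has weak constant throughput against adaptive adversaries that may jam. Then, for large $J$, a packet whose first $J$ slots are jammed listens $\Omega(\log J)$ times in expectation. No bound on sending is assumed.
\end{theorem}

\begin{proposition}[\bf Few listens force many sends]\label{prop:sends}
Suppose an algorithm has weak constant throughput on an unjammed channel. Suppose also that, for every $n\le N$, each packet in a simultaneous batch of $n$ makes at most $L$ listens and $S$ sends in expectation, where $L,S\ge1$. Then $S\cdot3^{8L}=\Omega(\log N)$.
\end{proposition}

So with $O(1)$ expected listens, the bound of Theorem~\ref{thm:relay}(b) is optimal up to the exponent of the logarithm.

\section{Related Work}

\paragraph{Constant throughput.}
Constant throughput under adversarial arrivals is known with jamming~\cite{BFGY,CJP}, and on unjammed channels without collision detection~\cite{BKKP}. These algorithms monitor the channel essentially all the time. The closest work to ours is~\cite{BFGKY}, which supplies both our model and our question.

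\paragraph{Energy efficiency.}
When packets may carry control messages, Bender, Kopelowitz, Pettie, and Young~\cite{BKPY} achieve constant throughput with $O(\log\log^*N)$ expected accesses per packet. Chang et al.~\cite{CKPWZ} prove an $\Omega(\log\log^*N)$ energy lower bound. That bound counts sends as well as listens, so it is consistent with our results. The sending-efficient algorithms of~\cite{DS,DKS} use coordinators that stay after their own success. \Relay also uses coordinators, but they are packets that have not yet succeeded, and they communicate only through ternary feedback.

\paragraph{Protocols that never listen.}
Listening can be avoided when packets have other help. Sawtooth backoff clears a simultaneous batch in linear time~\cite{GT,BFHKL}. Linear latency is also possible for arbitrary arrival times if $N$ is known up to a constant factor~\cite{DS}. A global clock gives stability under Poisson arrivals~\cite{GMPS} and latency $N(\log\log N)^{1+o(1)}$ under adversarial arrivals~\cite{Cai}.

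\paragraph{Borrowed techniques.}
Our ramps adapt sawtooth backoff and the known-$N$ protocol of~\cite{DS}. Their analysis uses products of survival indicators, in the spirit of~\cite{PS}. Busy tones and simulated subchannels appear in~\cite{BFGY,BKKP}. Shielding old packets from new ones goes back to tree algorithms~\cite{Cap}. Our labels are a very simple bounded time-stamp system~\cite{IL}. Letting a group of devices share the work of one appears in~\cite{CKPWZ}. Theorem~\ref{thm:jam} builds on the self-sustaining noise used against protocols that never listen~\cite{Aldous,DS,Cai}.

\section{The \Once and \Relay Algorithms}

\subsection{Frames, lanes, and ramps}

Both algorithms organize slots into \defn{frames} of a constant length $F$. A frame begins with two \defn{header} slots and a spacer. Then come the \defn{payload} slots, each followed by a spacer. Nobody sends in a spacer. A \defn{session} is a maximal run of back-to-back frames. A packet may \defn{found} a session only right after hearing $F$ consecutive empty slots. It does so by sending in the next slot, which becomes the first header slot of a frame.

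A \defn{lane} is a subchannel with one payload slot per frame, called its \defn{data slot}. A packet that has \defn{boarded} a lane is a \defn{rider}. A rider's \defn{age} is counted in frames and is $0$ in the frame in which it boards.

Let $i_0$ be a sufficiently large constant, and put
\[
W_i=4^i,\qquad M_i=W_i/2,\qquad d_i(s)=\max\{M_i-s,\;M_i/i^2\}.
\]
A rider of age $W_i+s$, where $i\ge i_0$ and $0\le s<W_i$, is \defn{on ramp $i$}. It sends in its lane's data slot with probability $2/d_i(s)$. At all other ages it does not use the data slot. We call this the \defn{ramp schedule}. Ramp $i$ costs at most $4i^2$ sends in expectation.

\subsection{\Once}

There are $k=18$ lanes, numbered $0,\dots,k-1$. Each rider carries a \defn{label} in $\{0,\dots,k-1\}$. The payload consists of the $k$ data slots followed by $k^2$ \defn{label slots}, one for each pair of a lane and a label. Figure~\ref{fig:once} gives the algorithm.

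\begin{figure}[ht]
\begin{tcolorbox}[colback=white]
\textbf{\Once for packet $u$}
\begin{enumerate}[leftmargin=16pt,itemsep=2pt]
\item Listen until hearing two consecutive noisy slots or $F$ consecutive empty slots. In the second case, found a session, board lane $0$ with label $0$, and go to Step~3.
\item Treat the two noisy slots as a header and listen to the rest of the frame. Regard lane $\ell$ as occupied, with label $b$, if label slot $(\ell,b)$ is noisy. Let $z$ be the sum of these labels modulo $k$. At the start of the next frame:
\begin{itemize}[noitemsep]
\item If some lane is unoccupied, board the first such lane $\ell$, with label $(\ell-z)\bmod k$.
\item Otherwise board lane $z$ and adopt its label.
\end{itemize}
\item Never listen again. In every frame, send in both header slots, follow the ramp schedule, and send in the label slot for $u$'s lane and label.
\end{enumerate}
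\end{tcolorbox}
\caption{\Once. Any send may succeed, and then $u$ departs.}\label{fig:once}
\end{figure}

\subsection{\Relay}

There are lanes $0,\dots,\kappa$, where $\kappa=4098$. The payload starts with one \defn{gate slot} per lane. It also has a data slot and a \defn{pulse slot} per lane, three \defn{bulletin slots}, and one \defn{crew slot}.

A packet begins a \defn{life} as a seeker when it arrives, and again whenever it \defn{restarts}. Figure~\ref{fig:relay} describes seekers, riders, and volunteers. The fourth role is membership in the \defn{crew}, which runs the session.

\begin{figure}[ht]
\begin{tcolorbox}[colback=white]
\textbf{\Relay for packet $u$}
\begin{itemize}[leftmargin=14pt,itemsep=3pt]
\item \textbf{Seeker.} Listen until one of the following happens.
\begin{itemize}[noitemsep]
\item A noisy header is followed, in the same frame, by a noisy gate slot. Board that lane.
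\item $F$ consecutive slots are empty. Toss a fair coin. On heads, found a session as a member of its first crew. On tails, restart.
\end{itemize}
\item \textbf{Rider.} Do not listen. Follow the ramp schedule. In addition, for each $i\ge i_0$:
\begin{itemize}[noitemsep]
\item On reaching age $W_i$, with probability $i^{-5/2}$, leave the lane and become a volunteer of rank $i$.
\item At each age $a\in[W_i,W_{i+1})$ with $(a\bmod W_{i-7})<i^3$, send in the lane's pulse slot.
\end{itemize}
\item \textbf{Volunteer of rank $i$.} Listen until a complete record has been heard, $7i$ frames have passed, or an expected first header slot is empty. If a record with level $j\le i+3$ was heard, \defn{enlist}: choose a uniformly random shift in $\{1,\dots,Q_j\}$, where $Q_j=\lceil W_j/j^4\rceil$, and sleep until the last step of the round. Otherwise restart.
\end{itemize}
\end{tcolorbox}
\caption{\Relay. Rounds, records, and shifts are defined in the text.}\label{fig:relay}
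\end{figure}

\paragraph{Rounds.}
We first describe the crew as if it were one agent. It divides the session into \defn{rounds}. Each round has a \defn{level} $j\ge j_0:=i_0+3$, and the first has level $j_0+1$. Write $W=W_j$ and $w=W/128$. The round consists of an \defn{opening} of $2W$ frames followed by \defn{steps} $1,\dots,\kappa$ of $w$ frames each. Its length is less than $35W$ frames. The crew has three duties.
\begin{itemize}[leftmargin=16pt]
\item \emph{Admission.} It sends in both header slots of every frame. If $j>j_0$, it sends in the gate slot of lane $0$ throughout the opening, and in that of lane $\ell$ throughout step $\ell$. If $j=j_0$, it admits nobody.
\item \emph{Bulletin.} It broadcasts back-to-back \defn{records}, omitting any that would run into step $\kappa$. A record gives $j$ and the position of the record's first frame within the round. It is written in binary, with marks for its beginning, middle, and end. The bulletin slots carry one symbol per frame, so a record takes at most $3j$ frames.
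\item \emph{Inspection.} In every $(j-3)^3$-th frame of step $1$, it listens to the pulse slots of lanes $\kappa-5,\dots,\kappa$. In every $(j-3)^3$-th frame of step $\kappa-1$, it listens to those of lanes $0,\dots,\kappa-6$.
\end{itemize}
The round is \defn{clean} if all inspected slots are empty, and \defn{dirty} otherwise. A dirty round is followed by a round of level $j+4$. A clean round is followed by one of level $j-1$, unless $j=j_0$, in which case the session ends.

\paragraph{Shifts.}
A crew is partitioned into numbered \defn{shifts}, and the members of a shift act identically. The founders form a single shift. (A lone founder simply succeeds, which ends its session.) The rounds run by one crew form its \defn{tenure}. The frames of the tenure are assigned to the shifts cyclically, and each shift makes the header, gate, and bulletin sends of its frames. The inspection frames of the tenure are assigned by a separate cyclic order.

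\paragraph{Handover.}
The crew slots of the first $Q_j+2\le w$ frames of step $\kappa$ are used as follows. The \defn{participants} are the crew members and the enlisted volunteers.
\begin{enumerate}[leftmargin=18pt]
\item In frame $1$, crew members that heard a pulse in this round send. All other participants listen.
\item In frame $q+1$, for $1\le q\le Q_j$, the volunteers of shift $q$ send. If $q=1$, all other participants listen. If $q>1$, the volunteers of shift $q-1$ listen.
\item In frame $Q_j+2$, a volunteer of shift $q<Q_j$ sends an alarm if the slot of shift $q+1$ was not noisy. All other participants listen.
\end{enumerate}
The handover \defn{succeeds} if the slot of shift $1$ is noisy and the alarm slot is empty. If it succeeds, the volunteers become the crew at the end of the round, and the old crew restarts. If it fails, the crew stays and the volunteers restart. If the session ends, all participants restart.

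\section{Technical Overview}

\subsection{Closed lanes and open lanes}

The \defn{contention} of a slot is the sum of the packets' sending probabilities, conditioned on the past. An oblivious packet must send at every time scale. Hence a slow trickle of arrivals can keep contention high once it has become high. The remedy is to close a lane to newcomers. If $n$ riders boarded within a period of $\Delta$ frames, then the ramp schedule is likely to empty the closed lane in $O(n+\Delta)$ frames.

The term $n$ is paid for by arrivals, but the term $\Delta$ is not. While one lane drains, another has to stay open, and its own $\Delta$ grows. With two alternating lanes, these bounds would allow the periods to grow geometrically at almost no cost to the adversary.

\Once keeps a lane open beyond its first frame only while \emph{all} $k$ lanes are occupied. Each such frame adds at most $17$ to our upper bound on the total occupied time of all lanes, yet accounts for $k=18$ units of that time. So there can be only $O(N)$ such frames. The labels let a newcomer find the open lane, although no rider knows whether its own lane is still open.

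\subsection{Paying for coordination}

The riders of \Once maintain the frame structure themselves, which is why they send so often. In \Relay a crew does this for them. A level-$j$ round tries to reduce the bound on the riders' ages by a factor of four. If it fails, then almost certainly $\Omega(W_j)$ riders were present. These riders pay for the round, and they also supply the next crew. A crew therefore usually serves only through a sequence of geometrically shrinking rounds.

A rider volunteers at rank $i$ with probability $i^{-5/2}$ and then listens $O(i)$ times in expectation. The resulting series converges. Long pulses are what keep the cost at $O(i)$: the crew samples only one frame in about $j^3$, and still never misses an old rider.

\subsection{Proof organization}

Section~\ref{sec:prelim} contains preliminaries, and Section~\ref{sec:ramp} analyzes ramps. Section~\ref{sec:once} proves Theorem~\ref{thm:once} and its corollary. Sections~\ref{sec:rounds}--\ref{sec:energy} prove Theorem~\ref{thm:relay}. Section~\ref{sec:lower} proves the lower bounds.

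\section{Analysis}

The channel is unjammed until Section~\ref{sec:lower}. We number frames consecutively, ignoring the gaps between sessions.

\subsection{Preliminaries}\label{sec:prelim}

We use the Chernoff and Azuma inequalities. We also use Ville's inequality: a nonnegative supermartingale that starts at $z$ ever reaches $x$ with probability at most $z/x$.

\begin{lemma}[\bf Finite streams suffice]\label{lem:finite}
Let $K$ be an integer. Suppose that against every $N$-adversary there are at most $KN$ active slots, except with probability $N^{-\omega(1)}$. Then the algorithm has constant throughput on an unjammed channel.
\end{lemma}
\begin{proof}
Given an adversary and $t$, let $N=\lfloor(t-1)/K\rfloor$ and suppress all injections after the $N$-th. On the event $\mathrm{Low}(t,K)$, nothing has been suppressed by the $t$-th active slot. The modified execution then has at least $t>KN$ active slots.
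\end{proof}

Call an execution \defn{aligned} so far if the following hold. Its frames are disjoint. Every send lies in a header or payload slot. Every frame either has two noisy header slots, or contains only a success in its first slot and ends its session.

\begin{lemma}[\bf Recognizing frames]\label{lem:frames}
In an aligned execution:
\begin{enumerate}[label=(\alph*),noitemsep]
\item Any two consecutive noisy slots form a header.
\item No session is founded during an existing frame or in the slot just after one.
\item Within $3F$ slots, a packet that listens continuously hears either a whole frame with a noisy header or $F$ consecutive empty slots.
\end{enumerate}
\end{lemma}
\begin{proof}
The spacers give (a). Any $F$ consecutive slots that end inside a frame include its first slot, which is not empty. This gives (b).

For (c), suppose one of the packet's first $F$ slots is not empty. The frame containing it ends within the packet's first $2F-1$ slots. If a frame with a noisy header follows at once, we are done. Otherwise the last nonempty slot of the session is among the packet's first $2F$ slots. The next $F$ slots are empty, because nobody may found a session sooner.
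\end{proof}

\subsection{Emptying a closed lane}\label{sec:ramp}

The next lemma allows riders to leave their lane in other ways too, such as succeeding in another slot or volunteering.

\begin{lemma}[\bf A ramp clears a lightly loaded lane]\label{lem:ramp}
Let $i\ge i_0$ and $W=W_i$. Suppose that at the start of frame $\sigma$, a stopping time, the riders of some lane form a set $G$ and have ages at most $W/2$. Suppose that during the next $2W$ frames nobody boards the lane while a member of $G$ is in it. Then, conditioned on the past, with probability at least $1-e^{-i^2/2}$ one of the following holds:
\begin{itemize}[noitemsep]
\item more than $W/16$ members of $G$ reach age $W$; or
\item no member of $G$ is in the lane at the start of frame $\sigma+2W$.
\end{itemize}
\end{lemma}
\begin{proof}
Nobody in $G$ is on ramp $i$ before frame $\sigma+W/2$. From then through frame $\sigma+2W-1$, all ages lie in $[W/2,5W/2)$, so nobody is on any other ramp. We consider only this period, and we observe the process just before each data slot of the lane.

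Write $M=M_i$, $d=d_i$, and $n=W/16$. Number the riders in the order in which they reach age $W$. For $v\le n$ define
\[
Y_v=\begin{cases}
1&\text{if no $v$-th rider has reached age $W$ yet,}\\
M/d(s)&\text{if that rider is on the ramp with age $W+s$,}\\
0&\text{if it has left the lane or finished the ramp.}
\end{cases}
\]
Note that $0\le Y_v\le i^2$ and $M/d(0)=1$. Stop the process when more than $n$ riders have reached age $W$, or when the contention of the data slot exceeds $1/2$.

We claim that $\prod_{v\in A}Y_v$ is a supermartingale up to the stop, for every $A\subseteq\{1,\dots,n\}$. Let $A'\subseteq A$ index the riders now on the ramp, and let $d_v$ be their current values of $d$. Since contention is at most $1/2$, rider $v$ succeeds with probability at least $(2/d_v)/2=1/d_v$. These events are disjoint. So the probability that no rider in $A'$ succeeds is at most
\[
1-\sum_{v\in A'}\frac1{d_v}\le\prod_{v\in A'}\Big(1-\frac1{d_v}\Big).
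\]
If one succeeds, the product becomes $0$. Otherwise, since $d(s+1)\ge d(s)-1$, each $Y_v$ with $v\in A'$ grows by a factor of at most $(1-1/d_v)^{-1}$. The other factors do not grow. This proves the claim.

Expanding the product shows that $\Psi=\prod_{v\le n}(1+Y_v/i^2)$ is also a supermartingale. Initially $\Psi\le e^{W/(16i^2)}$. While at most $n$ riders have reached age $W$, the contention is at most $(4/W)\sum_vY_v$. If it exceeds $1/2$, then $\sum_vY_v>W/8$. Since $1+y\ge2^y$ on $[0,1]$, this gives $\Psi\ge2^{W/(8i^2)}$. By Ville's inequality, the probability of this is at most $e^{-W/(50i^2)}$.

Before the stop, a rider succeeds with conditional probability at least $i^2/M$ in each of the last $M$ frames of its ramp. So it finishes the ramp before the stop with probability at most $e^{-i^2}$. Any member of $G$ that remains at frame $\sigma+2W$ has finished the ramp. The total failure probability is therefore at most $e^{-W/(50i^2)}+ne^{-i^2}$, which is at most $e^{-i^2/2}$ for large $i_0$.
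\end{proof}

\subsection{Throughput of \Once}\label{sec:once}

Every execution of \Once is aligned, by induction on slots. Indeed, by Lemma~\ref{lem:frames}, a packet in Step~2 has found a true header, and founders never disturb a running session. Riders send in every header, so their session lasts as long as they do. If there is only one rider, it departs in the first header slot. Then nobody reads that frame, and the session ends.

By Lemma~\ref{lem:frames}(c), a packet listens only during its first $3F$ slots. This proves the listening bound in Theorem~\ref{thm:once}.

A \defn{group} is created when packets board an empty lane. It includes all who board that lane until the lane is next empty, and they all share one label. A group with a single rider departs no later than its label slot. A group that collides in its label slot sends nothing more in that frame. Hence Step~2 finds exactly the lanes that are nonempty at the end of the frame, with their labels. All packets that read a frame make the same choice, so at most one group is created per frame.

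Let $s_g$ be the first frame of group $g$. Call $g$ \defn{open} in frame $f$ if $f=s_g$, or if at the end of frame $f-1$ all lanes are occupied and $g$ is the newest group present.

\begin{lemma}[\bf A group closes once]\label{lem:open}
Packets join $g$ only in frames in which it is open. These frames form an interval that starts at $s_g$. At most one group is open in any frame.
\end{lemma}
\begin{proof}
Suppose that all lanes are occupied at the end of frame $f-1$, and let $g$ be the newest group present. The other $k-1$ groups are older, so they have held their lanes since before $s_g$. They are therefore exactly the groups that the creators of $g$ observed. By the choice of $g$'s label, the $k$ labels sum to the lane of $g$ modulo $k$. Thus any packets that board in frame $f$ join $g$, and no group is created in frame $f$.

Moreover, at the end of each of the frames $s_g,\dots,f-1$, these same $k$ groups were present. So $g$ is open in all of $s_g,\dots,f$.
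\end{proof}

Let $n_g$ be the number of packets that ever join $g$. Let $\Delta_g$ be the number of frames in which $g$ is open, and $\tau_g$ the number of frames at whose start it has a rider.

\begin{lemma}[\bf Total lifetime of the groups]\label{lem:lifetime}
Against an $N$-adversary, all $\Delta_g$ and $\tau_g$ are almost surely finite. With probability $1-N^{-\omega(1)}$,
\[
\sum_g\tau_g\le17\sum_g\Delta_g+O(N).
\]
\end{lemma}
\begin{proof}
At the end of the last open frame of $g$, the history determines that $g$ has closed, and it determines $n_g$ and $\Delta_g$. Condition on this history. Let $i_g$ be the least $i\ge i_0$ with $W_i\ge\max\{2\Delta_g,16n_g\}$. By Lemma~\ref{lem:ramp},
\[
\Pr[\tau_g>\Delta_g+2W_i]\le e^{-i^2/2}\qquad\text{for all }i\ge i_g.
\]
So a group that closes almost surely disappears. A group stays open beyond its first frame only while older groups are present. Finiteness follows by induction on the order of creation.

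Let $I_g$ be the least $i\ge i_g$ with $\tau_g\le\Delta_g+2W_i$. Put $X_g=2W_{I_g}$ if $I_g>i_g$, and $X_g=0$ otherwise. Since $W_{i_g}\le W_{i_0}+8\Delta_g+64n_g$, we have
\[
\tau_g\le17\Delta_g+128n_g+2W_{i_0}+X_g.
\]
There are at most $N$ groups, and $\sum_gn_g\le N$. It remains to bound $\sum_gX_g$.

Under the conditioning above, $\Pr[X_g>2W_i]\le e^{-i^2/2}$ for every $i\ge i_0$. Thus $X_g$ has conditional mean $O(1)$, and it exceeds $N^{1/3}$ with probability $e^{-\Omega(\log^2N)}$. Within one lane, each $X_g$ is determined before the next group is created. Apply Azuma's inequality to the variables $\min\{X_g,N^{1/3}\}$ in each lane separately. This gives $\sum_gX_g=O(N)$ with probability $1-N^{-\omega(1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:once}]
In every open frame of $g$ other than the first, $k$ groups have riders at the start of the frame. By Lemma~\ref{lem:open}, these frames are distinct for distinct groups. With Lemma~\ref{lem:lifetime}, this gives
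\[
18\sum_g(\Delta_g-1)\le\sum_g\tau_g\le17\sum_g\Delta_g+O(N).
\]
Hence $\sum_g\Delta_g=O(N)$, and so $\sum_g\tau_g=O(N)$. Every frame starts with a rider, so there are $O(N)$ frames. An active slot outside all frames contains a packet in Step~1, so there are at most $3FN$ such slots. Now apply Lemma~\ref{lem:finite}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stable}]
Every slot in which a packet waits is active, so the latency bound follows from the proof above. For stability, let $K$ be the throughput constant and take a rate $\lambda<1/K$. Start from the empty system. If the return time exceeds $t$, then the first $t$ slots are active. So either $\mathrm{Low}(t,K)$ occurs, or at least $t/K$ packets arrive in those slots. Both events have probability $t^{-\omega(1)}$.
\end{proof}

\subsection{A single round of \Relay}\label{sec:rounds}

We begin with the properties that hold for every outcome of the coins.

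\begin{lemma}[\bf Invariants]\label{lem:inv}
Every execution of \Relay is aligned, and the following hold.
\begin{enumerate}[label=(\alph*),noitemsep]
\item Every shift of a crew has at least two members throughout the tenure, apart from the case of a lone founder. A handover succeeds if and only if every shift has at least two volunteers. All remaining participants learn its outcome and whether the round was clean.
\item At the start of a level-$j$ round, every rider has age at most $W_j/2$. When a session ends, no riders remain.
\item In each life, a packet is a seeker for $O(1)$ slots.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on time.

(a) Members of a shift send together, so they collide and none departs. Frame $1$ of step $\kappa$ therefore tells all participants whether the round is dirty. If every shift of volunteers has at least two members, then all their slots are noisy and nobody raises an alarm. Otherwise let $q$ be the first shift with fewer than two. If $q=1$, its slot is not noisy. If $q>1$, the members of shift $q-1$ are still present and raise the alarm. Every remaining participant accesses both the slot of shift $1$ and the alarm slot, so it knows the outcome.

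(b) There are no riders at the start of a session. Consider a level-$j$ round, with $W=W_j$ and $w=W/128$. All ages stay below $36W\le W_{j+4}/2$. This settles the case of a dirty round.

Suppose the round is clean, and suppose some rider is in a lane throughout the step in which that lane is inspected. The lane admitted nobody during the preceding $4w$ frames. So throughout the step, the rider's age lies in $[4w,36W]\subseteq[W_{j-3},W_{j+3})$. Its pulse periods then have length at most $W_{j-5}=w/8$, and the step contains a whole period. Thus the rider pulses in at least $(j-3)^3$ consecutive frames of the step. One of these is inspected, a contradiction.

Hence every rider that remains after a clean round boarded during steps $\kappa-5,\dots,\kappa$. Its age is at most $6w\le W_{j-1}/2$. If $j=j_0$, nobody boarded, so no rider remains.

Alignment is now preserved. The crew sends every header, and riders and enlisted volunteers exist only while their session runs. By Lemma~\ref{lem:frames}(b), founders do not disturb a session, and a volunteer that is still listening when its session ends hears an empty slot next and restarts.

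(c) By Lemma~\ref{lem:frames}(c), a seeker finishes within $3F$ slots unless it hears a frame of a level-$j_0$ round. Such a round has constant length. It is followed either by a frame with a noisy gate slot or by the end of the session. In the latter case the seeker hears the $F$ empty slots after the session's last nonempty slot.
\end{proof}

Call a level-$j$ round \defn{heavy} if more than $W_j/1024$ riders are present at some point during it. Here different lives of a packet count as different riders. Call a round \defn{faulty} if it is dirty and, in addition, it is not heavy or its handover fails.

\begin{lemma}[\bf Faulty rounds are rare]\label{lem:faulty}
Conditioned on the history before it, a level-$j$ round is faulty with probability at most $\exp(-c_1j^{3/2})$, where $c_1>0$ is an absolute constant. For large $i_0$, this is at most $2^{-20}$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem:ramp} at most $2\kappa$ times.
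\begin{itemize}[leftmargin=16pt]
\item Apply it to each of lanes $1,\dots,\kappa$ at the start of the round, with $i=j$. Ages are at most $W/2$, and these lanes admit nobody during the $2W$ frames of the opening.
\item Apply it to lane $0$ at the start of step $1$, with $i=j+2$. Ages are at most $5W/2\le W_{j+2}/2$, and $2W_{j+2}=(\kappa-2)w$.
\item Apply it to each lane $\ell\in\{1,\dots,\kappa-6\}$ at the start of step $\ell+1$, with $i=j-3$, provided the lane was empty at the end of the opening. Ages are at most $w=W_{j-3}/2$, and $2W_{j-3}=4w$.
\end{itemize}
All these periods end before step $\kappa-1$ begins. If every application empties its lane, then the round is clean.

Consider the volunteering coins tossed in this round, before step $\kappa-1$, at the ages $W_{j-3}$, $W_j$, and $W_{j+2}$. Outside an event of probability $2\kappa e^{-(j-3)^2/2}$, a dirty round has an application in which more than $W_{j-3}/16=W/1024$ riders toss such a coin. In particular, the round is heavy.

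A rider that volunteers on one of these coins has rank $i\in[j-3,j+2]$. Since $6j\le7i\le w$, it hears a complete record before step $\kappa$ and enlists. Draw in advance the randomness for the first $W/1024$ of these tosses and for the corresponding choices of shift. Independently, each gives any fixed shift a volunteer with probability at least $(j+2)^{-5/2}/Q_j$. The expected number for that shift is at least
\[
\frac{W}{1024}\cdot\frac{1}{(j+2)^{5/2}}\cdot\frac{j^4}{2W}=\Omega(j^{3/2}).
\]
Apply a Chernoff bound and a union bound over the $Q_j\le4^j$ shifts. The probability that this many tosses occur and some shift gets fewer than two volunteers is $\exp(-\Omega(j^{3/2}))$. Lemma~\ref{lem:inv}(a) completes the proof.
\end{proof}

\subsection{Throughput of \Relay}

\begin{lemma}[\bf Packets have few lives]\label{lem:lives}
Conditioned on the history before its arrival, a packet has more than $2r$ lives with probability at most $(7/8)^r$. Against an $N$-adversary, the total number $\Lambda$ of lives is $O(N)$ with probability $1-e^{-\Omega(N)}$.
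\end{lemma}
\begin{proof}
In each life a packet either boards a lane or tosses a founding coin. A rider restarts only after volunteering. Its own coins make it volunteer with probability at most $\sum_{i\ge i_0}i^{-5/2}\le1/2$.

Suppose $m$ seekers toss founding coins at the same time. Say that one of them \defn{wins} if it gets the only head, or if it gets tails while at least two others get heads. In the first case it departs. In the second case it hears the first frame of the new session and boards a lane in its next life. Each seeker wins with probability
\[
\tfrac12\big(1-\Pr[\text{exactly one of the others gets heads}]\big)\ge\tfrac14.
\]
So from the start of any life, with conditional probability at least $1/8$, the packet has at most one further life. This proves the first claim.

The number of lives that board a lane is dominated by a sum of $N$ independent geometric variables of mean $2$. It is thus at most $4N$ with probability $1-e^{-\Omega(N)}$. In that case there are at most $5N$ wins in total.

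Let $Z$ be the number of winners among $m$ simultaneous tosses. Unless there is at most one head, $Z$ is the number of tails. Therefore
\[
\E[2^{-Z}]\le(3/4)^m+(m+1)2^{-m}.
\]
Also $\E[2^{-Z}]<1$ for every $m\ge1$. Hence $\E[2^{-Z}]\le2^{-\gamma m}$ for an absolute constant $\gamma>0$. The running product of the terms $2^{\gamma m-Z}$ is then a supermartingale. By Ville's inequality, with probability at least $1-2^{-N}$, we always have $\gamma\sum m\le\sum Z+N$. So there are at most $6N/\gamma$ founding tosses.
\end{proof}

\begin{lemma}[\bf Linearly many active slots]\label{lem:active}
There is an integer constant $K$ such that, against any $N$-adversary, \Relay has at most $KN$ active slots with probability $1-N^{-\omega(1)}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:inv}, each life spends $O(1)$ slots outside rounds. Give a level-$j$ round \defn{weight} $W_j$. By Lemma~\ref{lem:lives}, it suffices to show that the total weight is $O(N)$.

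Fix a constant $K'$, and stop counting rounds as soon as their total weight reaches $K'N$. At most $K'N$ rounds are counted. Let $A$ be their total weight, and let $B$ be the weight of the dirty ones.

\paragraph{Clean rounds.}
Use the weight of the current round as a potential, with value $0$ between sessions. Founding a session adds $W_{j_0+1}$, and there are at most $\Lambda$ sessions. A dirty round of weight $W$ adds $255W$. A clean one removes at least $3W/4$. Thus $\frac34(A-B)\le255B+O(\Lambda)$, which gives
\begin{equation}\label{eq:weight}
A\le341B+O(\Lambda).
\end{equation}

\paragraph{Heavy rounds.}
Extend each heavy round of weight $W$ backwards by $W/2$ frames. The resulting interval has length at most $36W$. By Lemma~\ref{lem:inv}(b), more than $W/1024$ riders boarded during it. Choose a minimal subfamily of these intervals with the same union. It covers each frame at most twice, so the union has at most $2\cdot36\cdot1024\,\Lambda$ frames. The heavy rounds are disjoint and lie in this union. Their total weight is therefore $O(\Lambda)$.

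\paragraph{Faulty rounds.}
By Lemma~\ref{lem:faulty} and a union bound, with probability $1-N^{-\omega(1)}$, no counted round of weight above $N^{1/3}$ is faulty. For the other rounds, the terms $W_j(\mathbf 1[\text{faulty}]-2^{-20})$ are supermartingale differences bounded by $N^{1/3}$. By Azuma's inequality, their sum is at most $N$ except with probability $e^{-\Omega(N^{1/3})}$. So the faulty rounds have total weight at most $2^{-20}A+N$.

\medskip
Every dirty round is heavy or faulty. Substituting into~\eqref{eq:weight} gives $A\le CN$, for a constant $C$ that does not depend on $K'$. Choose $K'>C$. Then the count was never stopped, and $A$ is the weight of all rounds.
\end{proof}

Together with Lemma~\ref{lem:finite}, this proves the throughput claim of Theorem~\ref{thm:relay}.

\subsection{Listening and sending bounds}\label{sec:energy}

\begin{lemma}[\bf Cost of serving on a crew]\label{lem:crew}
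Condition on the history up to the start of a tenure, whose first round has level $j^*$. For every integer $r\ge2j^*$, the tenure has more than $r$ rounds with probability at most $2^{-r}$. If the crew was recruited in a level-$j$ round, each member makes $O(j)$ listens and $O(j^4)$ sends in expectation during the tenure. For a founding crew, both expectations are $O(1)$.
\end{lemma}
\begin{proof}
A dirty round that is not faulty ends the tenure. So each round but the last is either clean, lowering the level by $1$, or faulty, raising it by $4$.

Suppose there are more than $r\ge2j^*$ rounds, and $f$ of the first $r$ are faulty. Then $j^*-(r-f)+4f>0$, so $f>r/10$. By Lemma~\ref{lem:faulty}, this has probability at most $2^r(2^{-20})^{r/10}=2^{-r}$. In particular, the number $R$ of rounds has mean $O(j^*)$.

Let $h(l)$ be either $W_l$ or $W_l/l^3$. In both cases $2h(l-1)\le h(l)\le4h(l-1)$ for $l\ge j_0$. Use the potential $4h(l)$ during a level-$l$ round, and $0$ after the tenure. After such a round, the expected potential is at most
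\[
4h(l-1)+2^{-20}\cdot4h(l+4)\le3h(l).
\]
It thus drops by at least $h(l)$ in expectation. Hence the sum of $h$ over the rounds of the tenure has mean at most $4h(j^*)$. So the number $T$ of frames has mean $O(W_{j^*})$, and the number $I$ of inspection frames has mean $O(W_{j^*}/(j^*)^3)$.

With $Q$ shifts, a member makes $O(1+I/Q+R)$ listens and $O(1+T/Q+R)$ sends. A recruited crew has $Q\ge W_j/j^4$ and $j^*\le j+4$. A founding crew has $j^*=j_0+1$. The bounds follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relay}(a)]
Condition on the history at the start of a life. The packet listens $O(1)$ times as a seeker, $O(1)$ times in expectation as a founder, and never as a rider. It becomes a volunteer of rank $i$ with probability at most $i^{-5/2}$. It then listens $O(i)$ times as a volunteer. It can be recruited only at a level $j\le i+3$, so by Lemma~\ref{lem:crew} any service on a crew adds $O(i)$ expected listens. One life therefore costs
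\[
O(1)+\sum_{i\ge i_0}i^{-5/2}\cdot O(i)=O(1)
\]
expected listens. By Lemma~\ref{lem:lives}, the expected number of lives is $O(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relay}(b)]
Founding costs $O(1)$ expected sends per life. When a rider reaches age $W_i$, charge to that event its sends at ages in $[W_i,W_{i+1})$, and also all its sends in this life after volunteering at rank $i$. The conditional expected charge is
\[
O(i^2+i^3+i^{-5/2}\cdot i^4)=O(i^3).
\]
The packet can reach age $W_i$ only if the execution has at least $W_i$ active slots. Let $\pi_i$ be the probability of the latter event. The number of lives has a bounded second moment by Lemma~\ref{lem:lives}. By Cauchy--Schwarz, the expected number of lives in which the packet reaches age $W_i$ is $O(\sqrt{\pi_i})$.

If $W_i>KN$, then an $N$-adversary is also a $\lfloor(W_i-1)/K\rfloor$-adversary, and Lemma~\ref{lem:active} gives $\pi_i=O(W_i^{-2})$. So the expected number of sends is $O(1)+\sum_iO(i^3\sqrt{\pi_i})=O(\log^4N)$.
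\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relay}(c)]
With high probability there are $O(N)$ active slots. Then there are $O(N)$ rounds, and all levels, ranks, and ramp indices are $O(\log N)$. Let $j^\circ=\lceil C\log^{2/3}N\rceil$ for a large constant $C$. By Lemmas~\ref{lem:faulty}, \ref{lem:lives}, and~\ref{lem:crew} and a Chernoff bound, the following also hold w.h.p.
\begin{itemize}[noitemsep]
\item No round of level above $j^\circ$ is faulty.
\item Every packet has $O(\log N)$ lives, and every tenure has $O(\log N)$ rounds.
\item Every rider sends $O(\log^4N)$ times in each life.
\end{itemize}
Within a tenure, the rounds of level above $j^\circ+4$ then form an initial descending run, of total weight $O(W_{j^*})$. The other rounds have total weight $O(W_{j^\circ}\log N)$. So a crew member makes $O(\log^4N+W_{j^\circ}\log N)$ accesses per tenure. Seeking and volunteering add $O(\log N)$ accesses per life. Summing over lives gives $\exp(O(\log^{2/3}N))$.
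\end{proof}

\subsection{Lower bounds}\label{sec:lower}

Give each packet a tape of independent random values, one for each slot after its arrival. In this subsection ages are counted in slots, starting from $1$.

\begin{proof}[Proof of Theorem~\ref{thm:jam}]
The \defn{nominal run} of a packet is what it would do with its tape if every access returned noise. This is its actual behavior for as long as all its slots are jammed. Let $t_r=t_0(2K)^r$. Let $m=\Theta(\log J)$ be the largest index with $t_m\le J$, and put $T=t_m$. Call an access of the nominal run \defn{early} if it is among the first $m$ accesses and occurs by age $T$.

\paragraph{There are many early accesses.}
Inject one packet and jam its first $t_{r-1}$ slots. Suppose its nominal run has no access at an age in $(t_{r-1},t_r]$. Then there are $t_r$ active slots, while arrivals and jams total $1+t_{r-1}<t_r/K$. This has probability at most $1/10$. Summing over $r\le m$, the expected number of early accesses is at least $0.9m$.

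It now suffices to show that, for large $m$, the expected number of early sends is less than $m/2$. Assume otherwise. We construct an adversary that makes the packets supply nearly all the noise themselves.

\paragraph{The adversary.}
Let $\eps=1/(10K)$ and $\theta=\eps m/8$, and let $H\ge2T/\eps$ be an even integer. In each of the slots $1,\dots,H$, the adversary injects a packet independently with probability $\eps$. It jams the slot if the contention, including any new packet, is less than $\theta$. Every unjammed slot among these is active.

For each potential packet $u$, let $p_u(x)$ be the probability that its nominal run makes an early send in slot $x$, given its tape before slot $x$. Set $p_u(x)=0$ if $u$ has not been injected by slot $x$. Then $C^*(x)=\sum_up_u(x)$ is a sum of independent variables in $[0,1]$. For $T<x\le H$, its mean is at least $\eps m/2=4\theta$. Chebyshev's inequality gives
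\[
\Pr[C^*(x)<2\theta]\le1/\theta.
\]

\paragraph{Few packets leave their nominal runs.}
Say that $u$ is \defn{derailed} when one of its early accesses first fails to return noise. If $p_u(x)>0$, then all nominal accesses of $u$ before $x$ are early. So unless $u$ has been derailed, it is present, follows its nominal run, and contributes at least $p_u(x)$ to the contention. The contention of slot $x$ is therefore at least $C^*(x)-D(x)$, where $D(x)$ is the sum of $p_u(x)$ over packets derailed before $x$.

In an unjammed slot, the packets other than $u$ have contention at least $\theta-1$. Given the past, they act independently of each other and of $u$. By a Chernoff bound, for large $m$, at least two of them send except with probability $\eta=e^{-(\theta-1)/8}$. Hence an injected packet is derailed by slot $H$ with probability at most $m\eta$.

The quantity $\E\sum_{x\le H}D(x)$ is the expected number of early nominal sends that fall after a derailment and by slot $H$. Each packet has at most $m$ early sends, so this quantity is at most $\eps Hm^2\eta$.

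\paragraph{Counting jammed slots.}
A slot $x>T$ is jammed only if $C^*(x)<2\theta$ or $D(x)>\theta$. For large $m$, the expected number of jammed slots is therefore at most
\[
T+\frac H\theta+\frac{\eps Hm^2\eta}{\theta}\le\eps H.
\]
By Markov's inequality, with probability at least $1/2$, arrivals and jams total at most $4\eps H=0.4H/K$. In that case at least $0.6H$ slots are active, and $\mathrm{Low}(H/2,K)$ occurs. This contradicts weak constant throughput.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sends}]
Fix a packet's tape. For each ternary string of length $\lfloor8L\rfloor$, simulate the packet with these answers to its listens and with all its sends failing. Stop if it needs a further answer. Record the ages of its first $\lfloor8S\rfloor$ sends. Over all strings, this gives a set $U$ of at most $8S\cdot3^{8L}$ ages that depends only on the tape.

Now run a batch of $n$ packets, where $t_0\le n\le N$. With probability at least $0.9$, all of them succeed before age $2Kn$. At most $n/2$ succeed by age $n/2$. By symmetry, a given packet succeeds at an age in $(n/2,2Kn)$ with probability at least $0.45$. By Markov's inequality, it exceeds $8L$ listens or $8S$ sends with probability at most $1/4$. So $U$ meets $(n/2,2Kn)$ with probability at least $1/5$.

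The batch sizes $n=t_0(4K)^r\le N$ give $\Omega(\log N)$ disjoint intervals. Hence $\E|U|=\Omega(\log N)$.
\end{proof}

\section{Conclusion and Future Work}

On an unjammed channel, constant throughput needs only a constant amount of feedback per packet. That feedback can all be collected on arrival, or it can be constant in expectation while sending stays polylogarithmic in expectation. With adaptive jamming, listening must grow at least logarithmically in the number of jammed slots.

Several questions remain. Can a worst-case constant bound on listening be combined with polylogarithmic sending? Can the bound in Theorem~\ref{thm:relay}(c) be made polylogarithmic? Theorem~\ref{thm:jam} concerns executions in which jamming actually occurs, so it also leaves open whether a jamming-resistant algorithm can listen $O(1)$ times whenever the jammer stays away. Finally, \Once uses up to $3F=2061$ listens per packet, and it would be interesting to know the smallest number that suffices.

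\end{document}
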